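# Sharp Limits on Computing and Estimating Wasserstein Distances Between Tropical Spaces of Different Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions on tropical projective tori of different dimensions, such as distributions of phylogenetic trees on different leaf sets, can be compared by minimising a Wasserstein distance over tropical maps called simple projections. We determine how accurately this distance can be computed and estimated when one dimension is fixed and the other grows. Fix a finite Wasserstein order and a measure in the tropical unit ball whose distance to the nearest Dirac mass is $r>0$. Let the high-dimensional measure range over a ball of fixed radius at least two. The guess $r/2$, which ignores the data, has error at most $r/2+o(1)$. We prove that achieving any fixed error below $r/2$ is NP-hard, needs time $2^{D^{1-o(1)}}$ under the exponential time hypothesis, and needs $\Omega(D)$ samples. Here $D$ is the dimension for data on a torus, $N$ for equidistant trees with $N$ leaves, and $N^2$ for general trees. The sample bound is tight up to a constant, and the exponent in the time bound is tight up to polylogarithmic factors. The lower bounds come from an all-or-nothing construction: it is hard to tell whether the projections of a measure approximate every distribution on the unit ball, or are all close to Dirac masses. When the fixed measure is a rational dataset of trees, NP-hardness persists, on a larger ball, for projections that preserve tree space.

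**Keywords:** Simple projection; tropical Wasserstein distance; hardness of approximation; sample complexity; phylogenetic trees.

## 1 Introduction

A distance between probability distributions is useful in data analysis only if it can be estimated from samples and evaluated on them. For Euclidean spaces of different dimensions, Cai & Lim (2022) proposed the least Wasserstein distance attainable after an orthogonal projection and a translation. Talbut et al. (2023) carried this idea to the tropical projective torus, which contains the space of phylogenetic trees (Speyer & Sturmfels, 2004). They replaced orthogonal projections by *simple projections* and proved that projecting the larger measure and embedding the smaller one give the same value.

Talbut et al. (2023) also showed that the plug-in estimator of their distance is consistent, without a rate, and evaluated it by a heuristic. They called for better optimisation methods and for error bounds, and suggested that searching only over tree-preserving projections might be faster. Talbut & Monod (2024) studied the continuous part of the optimisation, proving that tropical descent approaches a tropical convex hull determined by the data and solves one-sample problems. Complexity results are known for tropical regression (Hook, 2017; Akian et al., 2023), and sample bounds are known for Euclidean distances that maximise over projections (Niles-Weed & Rigollet, 2022; Lin et al., 2021). We know of no earlier lower bound of either kind for the tropical projection distance.

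In this work we find the limits of such improvements when the smaller dimension and the order $p<\infty$ are fixed. Let $\mu$ be any fixed measure in the tropical unit ball, at distance $r>0$ from the nearest Dirac mass. Let $\nu$ range over measures in a high-dimensional ball of fixed radius at least two. Their distance lies in $[0,r+o(1)]$, so any error above $r/2$ is achieved by a constant. For every fixed error strictly between $0$ and $r/2$, the problem is NP-hard and has the costs below (Theorem 20). The lower bounds on time assume the exponential time hypothesis (ETH), and polynomial factors in the input length are suppressed.

| Data | Time | Samples |
|---|---|---|
| Points of $\mathbb R^n/\mathbb R\mathbf 1$ | $2^{n^{1\pm o(1)}}$ | $\Theta(n)$ |
| Equidistant trees with $N$ leaves | $2^{N^{1\pm o(1)}}$ | $\Theta(N)$ |
| General trees with $N$ leaves | $2^{N^{2\pm o(1)}}$ | $\Theta(N^2)$ |

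The last row holds even though tree space has dimension only $2N-4$. We also show that restricting to tree-preserving projections leaves the problem NP-hard, for rational tree datasets $\mu$ and a radius depending on $\mu$ (Theorem 16).

Our main construction (Theorem 13) treats all $\mu$ at once. It produces measures of two kinds that are hard to tell apart: those close to every $\mu$, and those whose projections are all nearly constant.

Several ingredients have precedents. The first step of our reduction is a version of the hardness of agnostically learning disjunctions (Feldman, 2006; Feldman et al., 2009), using a test with matching marginals as in Feldman et al. (2012). Khot & Saket (2008) extended that hardness to formulae of bounded width. We need width two with a ground set of square-root size, and give a separate argument. Our layered vectors are a truncated form of the spectral representation of max-stable laws (de Haan, 1984). The sample bound uses the local tree structure of sparse planted models, as in Mossel et al. (2015).

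Section 2 fixes the setting and Section 3 builds the hard distributions. Section 4 proves the lower bounds and treats tree-preserving projections. Section 5 gives the matching upper bounds, and Section 6 discusses the scope of the results.

## 2 Background and Preliminaries

We recall the spaces and the distance that we study, and the theorem from complexity theory on which our reduction rests.

*Notation.* We write $[n]=\{1,\dots,n\}$, $\vee$ for the coordinatewise maximum, $P(\mathcal X)$ for the probability measures on $\mathcal X$, and $\mathrm{TV}$ for total variation distance. A *dataset* is a finite list of rational points, repetitions allowed, identified with its empirical measure. We fix $m\ge2$, $p\in[1,\infty)$ and $\rho\ge2$. Constants may depend on these and on accuracy parameters, but never on $n$ or $N$.

### 2.1 Tropical Matrices and Tree Spaces

**Definition 1** (Tropical torus, Simple projection). The torus $\mathbb R^n/\mathbb R\mathbf 1$ carries the norm $\|x\|=\max_jx_j-\min_jx_j$. Its closed ball $B_n(\rho)$ about $0$ is the image of $[0,\rho]^n$. A *tropical matrix* is an $m\times n$ matrix $M$ over $\mathbb R\cup\{-\infty\}$ with a real entry in every row. It acts by
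$$(Mx)_i=\max_j\,(M_{ij}+x_j).$$
It is a *simple projection* if no column has more than one real entry.

Tropical matrices are non-expansive (Talbut et al., 2023, Proposition 9). A *tropical polynomial of degree at most $\kappa$* is a maximum of finitely many terms $t+x_{j_1}+\dots+x_{j_k}$ with $t\in\mathbb R$ and $0\le k\le\kappa$. It is a *form* if every term has $k=1$.

**Definition 2** (Tree spaces). Let $n=\binom N2$, with coordinates indexed by the edges of the complete graph on $[N]$. *Tree space* $\mathcal T_N\subseteq\mathbb R^n/\mathbb R\mathbf 1$ consists of the points for which the maximum of $x_{ij}+x_{kl}$, $x_{ik}+x_{jl}$, $x_{il}+x_{jk}$ is attained at least twice, for all distinct $i,j,k,l$. The *equidistant trees* $\mathcal U_N\subseteq\mathcal T_N$ are the points with $x_{ij}\le\max\{x_{ik},x_{jk}\}$ for all distinct $i,j,k$.

Iterating this inequality shows that, for $x\in\mathcal U_N$,
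$$\text{every edge $e$ of a cycle has another edge $e'$ on that cycle with } x_{e'}\ge x_e.\tag{1}$$

We treat three settings in parallel. Each has a state space $\mathcal X$, a size parameter $D$ and a degree $\kappa$.

| Setting | $\mathcal X$ | $D$ | $\kappa$ |
|---|---|---|---|
| (a) | $B_n(\rho)$ | $n$ | $1$ |
| (b) | $\mathcal U_N\cap B_n(\rho)$ | $N$ | $1$ |
| (c) | $\mathcal T_N\cap B_n(\rho)$ | $N^2$ | $2$ |

### 2.2 Wasserstein Distances Across Dimensions

Let $W_p$ be the $p$-Wasserstein distance for the tropical norm.

**Definition 3** (Projection distance, Dispersion). For boundedly supported measures $\mu$ on $\mathbb R^m/\mathbb R\mathbf 1$ and $\nu$ on $\mathbb R^n/\mathbb R\mathbf 1$, with $n>m$, put
$$W_p^{m,n}(\mu,\nu)=\inf_{M\text{ simple}}W_p(\mu,M_*\nu),\qquad r_p(\mu)=\inf_zW_p(\mu,\delta_z).$$

The first quantity is the distance of Talbut et al. (2023). The triangle inequality and non-expansivity give
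$$|W_p^{m,n}(\mu,\nu)-W_p^{m,n}(\mu,\nu')|\le\sup_MW_p(M_*\nu,M_*\nu')\le W_p(\nu,\nu').\tag{2}$$
For two measures in a ball of any radius $\rho'$, a maximal coupling gives
$$W_p(\nu,\nu')\le2\rho'\,\mathrm{TV}(\nu,\nu')^{1/p}.\tag{3}$$

### 2.3 Label Cover

A *Label Cover* instance is a bipartite graph with a left alphabet, a right alphabet, and a map $\pi_e$ from the former to the latter for each edge $e$. A labelling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges that a labelling satisfies.

**Theorem 4** (Bafna et al., 2024, Theorem 1.2). *For every $\gamma>0$ there are a constant $C$ and a polynomial-time reduction from 3-CNF formulae with $s$ clauses to Label Cover instances of size $O(s\log^Cs)$, with alphabets of size bounded in terms of $\gamma$. The value is $1$ if the formula is satisfiable and at most $\gamma$ otherwise.*

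Under ETH, satisfiability of such formulae cannot be decided in time $2^{o(s)}$ (Impagliazzo et al., 2001).

## 3 Building Hard Distributions

We first give criteria for a measure to have very many projections, or very few. We then construct random vectors that meet one criterion or the other, depending on information that is hard to recover.

### 3.1 Universal and Degenerate Measures

**Definition 5.** A measure $\nu$ is *$\epsilon$-universal* if $W_p^{m,n}(\mu,\nu)\le\epsilon$ for every $\mu\in P(B_m(1))$. It is *$\epsilon$-degenerate* if $r_p(M_*\nu)\le\epsilon$ for every tropical $m\times n$ matrix $M$, simple or not.

By the triangle inequality, an $\epsilon$-degenerate $\nu$ satisfies
$$W_p(\mu,M_*\nu)\ge r_p(\mu)-\epsilon\quad\text{for all $\mu$ and all $M$.}\tag{4}$$
Moving $\nu$ by $\epsilon'$ in $W_p$ changes the parameter of either property by at most $\epsilon'$.

For a random vector $X\in\mathbb R^n$ with an independent copy $X'$, define the *spread*
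$$\operatorname{sp}(X)=\sup_{\ell\text{ a form}}\mathbb E\,|\ell(X)-\ell(X')|.$$

**Lemma 6.** *If the law $\nu$ of $X$ on the torus is supported in $B_n(\rho')$, then $r_p(M_*\nu)^p\le m(2\rho')^{p-1}\operatorname{sp}(X)$ for every tropical matrix $M$.*

*Proof.* Averaging over the centre $z=MX'$ gives $r_p(M_*\nu)^p\le\mathbb E\|MX-MX'\|^p$. This norm is at most $2\rho'$. It is also at most $\sum_i|(MX)_i-(MX')_i|$, and each row of $M$ defines a form. ∎

We next encode vectors as points of $\mathcal X$. Given a finite set $V$ and $u\in[0,1]^V$, let $w$ consist of $m$ copies of $u$ followed by one or more zeros. Define
$$\text{(a) }\Psi(u)=w,\qquad\text{(b) }\Psi(u)_{jj'}=1+\max\{w_j,w_{j'}\},\qquad\text{(c) }\Psi(u)_{jj'}=1+w_j+w_{j'}.$$
The point in (b) is an equidistant caterpillar and the point in (c) is a star tree, so $\Psi(u)\in\mathcal X$ in each setting. The encoding has two properties.

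- **(E1)** Each coordinate of $\Psi(u)$ is a tropical polynomial in $u$ of degree at most $\kappa$.
- **(E2)** There are distinct coordinates $j(i,e)$, indexed by $i\in[m]$ and the $\kappa$-element sets $e\subseteq V$, with $\Psi(u)_{j(i,e)}=c_0+\sum_{v\in e}u_v$. Here $c_0=0$ in (a) and $c_0=1$ otherwise.

For (E2) we use the $i$th copy of $u$, and in (b) we pair each leaf with a fixed leaf carrying a zero.

A *test* is a non-empty family $J$ of $\kappa$-element subsets of $V$. Its value is $f_J(u)=\max_{e\in J}\sum_{v\in e}u_v$.

**Lemma 7.** *For every $\epsilon>0$ there are $K\in\mathbb N$ and $\delta\in(0,1)$ with the following property. Let $u\in[0,1]^V$ be random, and let $J_1,\dots,J_K$ be disjoint tests such that each event*
$$E_a=\{f_{J_a}(u)=\kappa,\ \ f_{J_c}(u)\le\kappa-1\text{ for all }c\ne a\}$$
*has probability at least $(1-\delta)/K$. Then the law of $\Psi(u)$ is $\epsilon$-universal.*

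*Proof.* Move mass to a finite net of $B_m(1)$ and round the weights. This gives a $K$ such that every $\mu\in P(B_m(1))$ is within $\epsilon/2$ of the empirical measure of some $y^1,\dots,y^K\in[0,1]^m$.

Put $M_{i,j(i,e)}=y^a_i$ for $e\in J_a$, and let all other entries be $-\infty$. This is a simple projection, and
$$(M\Psi(u))_i=c_0+\max_a\,(y_i^a+f_{J_a}(u)).$$
This point always lies in $B_m(1)$, and on $E_a$ it equals $y^a$ in the torus. The events $E_a$ are disjoint, so its law is within total variation $\delta$ of the empirical measure. By (3), it suffices to take $2\delta^{1/p}\le\epsilon/2$. ∎

### 3.2 Layered Random Vectors

The next construction turns an arbitrary random set into a vector on which every tropical polynomial of small degree concentrates.

**Definition 8** (Layered vector). Fix $L\in\mathbb N$ and put $Q=2^L-1$. Given a random set $S\subseteq V$, take $Q$ independent copies of it. For each $l\in[L]$, assign the height $l/L$ to $2^{L-l}$ of the copies. The *layered vector* $U(S)\in[0,1]^V$ has as its $v$th coordinate the greatest height of a copy containing $v$, or $0$ if there is none.

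A test $J$ can be read off from the copies:
$$\begin{aligned}f_J(U(S))&=\kappa&&\text{if the copy of height $1$ contains a member of $J$},\\ f_J(U(S))&\le\kappa-1&&\text{if the union of all copies contains no member of $J$}.\end{aligned}\tag{5}$$

**Lemma 9.** *Let $U,U'$ be independent copies of $U(S)$, and let $F$ be a tropical polynomial of degree at most $\kappa$. Then $\mathbb E|F(U)-F(U')|\le2\kappa/L$.*

*Proof.* The vector $U\vee U'$ is built from $2^{L-l+1}$ copies of $S$ at each height $l/L$. Lower all heights by $1/L$, discard the copies now at height $0$, and add a fresh copy at height $1$. The result $U''$ has the law of $U$, and $U\vee U'\le U''+\mathbf 1/L$. Since $F$ is non-decreasing and has degree at most $\kappa$,
$$\max\{F(U),F(U')\}\le F(U\vee U')\le F(U'')+\kappa/L.$$
Take expectations and use $|a-b|=2\max\{a,b\}-a-b$. ∎

A set is *$H$-free* if it contains no member of the family $H$. Two random sets $S^0,S^1\subseteq V$ are *$\eta$-close in degree $\kappa$* if, for every family $H$ of non-empty sets of size at most $\kappa$, their probabilities of being $H$-free differ by at most $\eta$.

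Let $\mathcal G$ be a finite set of *blocks*, each assigned a class in $[K]$. The *switched family* $(U_g)_{g\in\mathcal G}$ is drawn as follows. Choose $A\in[K]$ uniformly. Given $A$, draw the $U_g$ independently, with the law of $U(S^1)$ if $g$ has class $A$ and the law of $U(S^0)$ otherwise.

**Lemma 10.** *Let $S^0,S^1$ be $\eta$-close in degree $\kappa$, and let $X$ be a function of the switched family. Suppose that each coordinate of $X$ is a tropical polynomial of degree at most $\kappa$ in any one block when the other blocks are fixed. Then*
$$\operatorname{sp}(X)\le|\mathcal G|\,\kappa\,(2/L+Q\eta).$$

*Proof.* Let $F$ be a tropical polynomial of degree at most $\kappa$ on $[0,1]^V$. Pass from $U(S^0)$ to $U(S^1)$ by replacing the $Q$ copies one at a time. Fix all copies but one, called $S$. Each term of $F$ is then a non-decreasing function of the indicators of at most $\kappa$ elements of $S$. Hence the event $\{F\le z\}$ is either empty or the event that $S$ is $H$-free, for a family $H$ of non-empty sets of size at most $\kappa$.

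It follows that the distribution functions of $F(U(S^0))$ and $F(U(S^1))$ differ by at most $Q\eta$. Both variables lie in $[F(0),F(0)+\kappa]$, so they have a coupling with expected absolute difference at most $\kappa Q\eta$. Together with Lemma 9, this gives
$$\mathbb E|F(U)-F(U')|\le\kappa(2/L+Q\eta)\tag{6}$$
whenever $U,U'$ are independent and each has the law of $U(S^0)$ or of $U(S^1)$.

For a form $\ell$, the function $\ell(X)$ also has degree at most $\kappa$ in each block. Condition on the classes $A,A'$ used for $X$ and $X'$. Exchange the blocks of $X$ for those of $X'$ one at a time, and apply (6) at each step. ∎

### 3.3 Random Sets from Formulae

We now obtain $S^0$ and $S^1$ from a formula. In degree two the ground set must have square-root size, because its elements will become leaves.

**Proposition 11.** *Fix $\kappa\in\{1,2\}$, $Q\in\mathbb N$ and $\eta\in(0,1)$. There is a polynomial-time reduction that takes a 3-CNF formula with $s$ clauses to a set $V$ with $|V|^\kappa=O(s\log^Cs)$ and the laws of two random subsets $S^0,S^1$, listed explicitly, such that the following hold.*

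1. *If the formula is satisfiable, there is a test $J$ such that $S^1$ always contains a member of $J$, while the union of $Q$ independent copies of $S^0$ does so with probability at most $\eta$.*
2. *Otherwise, $S^0$ and $S^1$ are $\eta$-close in degree $\kappa$.*

*Proof.* Put $\eta_0=\eta/(Q+1)$.

*Degree one.* Choose $k\ge2/\eta_0$, and then $\Lambda$ with $(1-k^{-2})^\Lambda\le\eta_0/2$. Apply Theorem 4 with $\gamma=\eta_0/(2k^2\Lambda^2)$. Let $V$ be the set of pairs $(v,\alpha)$ of a left vertex and a left label.

Choose a right vertex $w$ with probability proportional to its degree. Then choose independent uniform edges $e_i=(v_i,w)$ for $i\in[k]$. For each right label $\beta$, independently draw sets $I^0_\beta,I^1_\beta\subseteq[k]$:

- $I^1_\beta$ is a uniform singleton;
- $I^0_\beta$ is all of $[k]$ with probability $1/k$, and is empty otherwise.

Each index belongs to either set with probability $1/k$. For each $(i,\alpha)$, also toss an independent coin with heads probability $k^{-2}$. Put $(v_i,\alpha)$ in $S^b$ if $i\in I^b_{\pi_{e_i}(\alpha)}$ or this coin shows heads.

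Both sets lie in the *scope* $Z=\{(v_i,\alpha)\}_{i,\alpha}$, whose size is at most a constant $\sigma$. The experiment has polynomially many outcomes, with rational probabilities.

Suppose the formula is satisfiable. Let $J\subseteq V$, viewed as a family of singletons, be the graph of the left half of a perfect labelling. The labels of $v_1,\dots,v_k$ all project to the label of $w$. Thus $S^1$ always meets $J$, while $S^0$ meets $J$ with probability at most $1/k+k\cdot k^{-2}\le\eta_0$. This proves (1) of the statement.

Suppose the formula is unsatisfiable. We prove the following stronger form of (2):
$$\mathbb E\,\big|\Pr(S^0\cap J=\emptyset\mid Z)-\Pr(S^1\cap J=\emptyset\mid Z)\big|\le\eta_0\quad\text{for all }J\subseteq V.\tag{7}$$
By Jensen's inequality, it is enough to prove this with $Z$ replaced by $(e_1,\dots,e_k)$. Write $J_v=\{\alpha:(v,\alpha)\in J\}$ and $P_i=\pi_{e_i}(J_{v_i})$.

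If some $|J_{v_i}|>\Lambda$, the coins make both conditional probabilities at most $\eta_0/2$. If the sets $P_i$ are pairwise disjoint, both conditional probabilities equal
$$\prod_i(1-1/k)^{|P_i|}(1-k^{-2})^{|J_{v_i}|}.$$
The remaining cases have probability at most $k^2\tau$, where
$$\tau=\Pr\big(|J_{v_1}|\le\Lambda,\ |J_{v_2}|\le\Lambda,\ P_1\cap P_2\ne\emptyset\big).$$

To bound $\tau$, label each left vertex $v$ by a uniform element of $J_v$. For each right vertex $w$, choose a uniform edge $e'=(v',w)$ and a fresh uniform $\alpha'\in J_{v'}$, and label $w$ by $\pi_{e'}(\alpha')$. Use arbitrary labels when a list is empty. A uniform edge, together with the edge chosen at its right end, has the law of $(e_1,e_2)$. So this labelling satisfies an expected fraction at least $\tau/\Lambda^2$ of the edges. Hence $k^2\tau\le k^2\Lambda^2\gamma=\eta_0/2$, which proves (7).

*Degree two.* Keep $V,Z,S^0,S^1$ as above. Identify $V$ with a family of two-element subsets of $[h]$, where $h=O(\sqrt{|V|})$. The new ground set is $V'=[h]\times[q]$, for a constant $q$ chosen below. We call the second coordinate a *tag*.

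Give each $j=\{a,a'\}\in V$ an independent uniform tag $\xi_j$, and put $\hat j=\{(a,\xi_j),(a',\xi_j)\}$. Fix $d\ge8\sigma^2/\eta_0$. For each $a$ that lies in a member of $Z$, draw $d$ independent uniform points of $\{a\}\times[q]$. Let $\Delta$ be the set of all these *decoys*. The new random sets are
$$\Gamma^b=\Delta\cup\bigcup_{j\in S^b}\hat j\qquad(b=0,1).$$
They involve at most $\sigma+2\sigma d$ tags, so their laws can be listed in polynomial time. Choose $q$ so large that all tags involved in $Q$ independent copies are distinct with probability at least $1-\eta_0$.

In the satisfiable case, use the test
$$J'=\big\{\{(a,\xi),(a',\xi)\}:\{a,a'\}\in J,\ \xi\in[q]\big\}.$$
The set $\Gamma^1$ always contains a member of $J'$. When all tags are distinct, the union of $Q$ copies of $\Gamma^0$ contains a member of $J'$ only if one of the underlying copies of $S^0$ meets $J$. The total probability is at most $(Q+1)\eta_0=\eta$.

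In the unsatisfiable case, fix a family $H$ of subsets of $V'$ of size one or two. Let $\mathcal F_b$ be the event that $\Delta$ is $H$-free and each $\hat j$ with $j\in S^b$ is $H$-free. If $\Gamma^b$ is $H$-free then $\mathcal F_b$ holds. We claim that
$$\Pr(\mathcal F_b\text{ holds and $\Gamma^b$ is not $H$-free})\le\eta_0.\tag{8}$$

Condition on $Z$ and $S^b$. On the event in (8), there are $j\in S^b$, a point $x\in\hat j$ and an $H$-free set $Y$ such that $Y\cup\{x\}$ is not $H$-free. Here $Y$ is either $\Delta$, or $\Delta\cup\{x'\}$ for a point $x'$ contributed by some $j'\in S^b\setminus\{j\}$. There are at most $4\sigma^2$ such choices of $x$ and $Y$.

For each choice, $x$ and the $d$ decoys with the same first coordinate are independent and identically distributed, and are independent of the rest of $Y$. Suppose $Y\cup\{x\}$ contains some $e\in H$. If deleting one of these $d+1$ points leaves an $H$-free set, that point must be the only occurrence of an element of $e$. At most two of the $d+1$ points have this property. By symmetry, $x$ has it with probability at most $2/(d+1)$. A union bound proves (8).

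Finally, put $J_\xi=\{j\in V:\hat j\text{ is not $H$-free}\}$. Then $\mathcal F_b$ says that $\Delta$ is $H$-free and $S^b\cap J_\xi=\emptyset$. The tags $(\xi_j)$ are independent of everything else, and $\Delta$ is independent of $S^b$ given $Z$. Applying (7) to $J_\xi$ gives $|\Pr(\mathcal F_0)-\Pr(\mathcal F_1)|\le\eta_0$. With (8), the sets $\Gamma^0,\Gamma^1$ are $2\eta_0$-close in degree two, and $2\eta_0\le\eta$. ∎

### 3.4 Random Sets from Hidden Colourings

For the statistical bound, the hidden information is a colouring. Fix $K$ and $Q$, and let $\Omega$ be a set of size $h$. Let $P_0$ be the uniform law on $\Omega^Q$. For $\chi:\Omega\to[K]$, let $P_\chi$ be the uniform law on the monochromatic tuples in $\Omega^Q$. If the colour classes have sizes $h_1,\dots,h_K$, then under $P_\chi$ the tuple has colour $a$ with probability $h_a^Q/\sum_ch_c^Q$.

**Lemma 12.** *For a uniformly random $\chi$ and $R\le h/(4KQ^2)$,*
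$$\mathrm{TV}\big(P_0^{\otimes R},\,\mathbb E_\chi P_\chi^{\otimes R}\big)\le4KQ^2R/h+o(1)\qquad(h\to\infty),$$
*uniformly in $R$.*

*Proof.* View an outcome as an $R\times Q$ array $\omega$. Form the bipartite multigraph on the rows and the elements of $\Omega$, with one edge for each entry.

If this graph is a forest, it has $h+R-QR$ components. All rows are then monochromatic for a fraction $K^{-(Q-1)R}$ of the colourings. Since $\sum_ah_a^Q\ge K^{1-Q}h^Q$ by convexity,
$$\mathbb E_\chi P_\chi^{\otimes R}(\omega)\le K^{-(Q-1)R}\,(K^{1-Q}h^Q)^{-R}=P_0^{\otimes R}(\omega).$$
So the total variation distance is at most the probability of a cycle under $\mathbb E_\chi P_\chi^{\otimes R}$.

With probability $1-o(1)$, every $h_a$ is at least $h/(2K)$. Condition on such a $\chi$ and on the colours of the rows, which makes the entries independent. A cycle through $k\ge1$ rows can be specified in at most $(RQ^2)^k$ ways. It requires $k$ disjoint pairs of entries to coincide, which has probability at most $(2K/h)^k$. The geometric series sums to at most $4KQ^2R/h$. ∎

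## 4 Lower Bounds for Tropical Wasserstein Distances

We combine these tools to show that universal and degenerate measures are hard to distinguish. We then turn to projections that preserve tree space.

### 4.1 All or Nothing

**Theorem 13.** *Fix $\epsilon>0$ and any of the settings (a), (b), (c).*

1. *There are a constant $C$ and a polynomial-time reduction from 3-CNF formulae with $s$ clauses to datasets in $\mathcal X$ with $D=O(s\log^Cs)$. The dataset is $\epsilon$-universal if the formula is satisfiable, and $\epsilon$-degenerate otherwise.*
2. *There is $c>0$ such that, for all large $D$, there are an $\epsilon$-degenerate $\nu_0\in P(\mathcal X)$ and a random $\nu_1\in P(\mathcal X)$ that is $\epsilon$-universal with probability at least $1-\epsilon$, with*
$$\mathrm{TV}\big(\nu_0^{\otimes R},\,\mathbb E\,\nu_1^{\otimes R}\big)\le\epsilon\qquad\text{for all }R\le cD.$$

*Proof.* Take $K,\delta$ from Lemma 7 with accuracy $\epsilon/2$. By Lemma 6, there is $\delta'>0$ such that spread at most $\delta'$ implies $(\epsilon/2)$-degeneracy. Fix $L\ge8K/\delta'$ and put $Q=2^L-1$.

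*Part 1.* Choose $\eta$ with $K\eta\le\delta$ and $4KQ\eta\le\delta'$, and apply Proposition 11. Form the switched family with one block of each class. Let $u=(U_1,\dots,U_K)\in[0,1]^{[K]\times V}$ and $X=\Psi(u)$, with one zero appended. Then $D=O(|V|^\kappa)$.

If the formula is satisfiable, let $J_a$ be the copy of the test $J$ in block $a$. By (5), the event $E_a$ has probability at least $1-K\eta$ given $A=a$. Lemma 7 shows that the law of $X$ is $(\epsilon/2)$-universal.

If the formula is unsatisfiable, (E1) and Lemma 10 give $\operatorname{sp}(X)\le2K(2/L+Q\eta)\le\delta'$. So the law of $X$ is $(\epsilon/2)$-degenerate.

The vector $X$ depends on a constant number of random sets, so its law can be listed in polynomial time. Suppose it has $T$ atoms. Rounding their weights to multiples of $1/R$ gives a dataset of size $R$ within total variation $T/R$. By (3), some $R=O(T)$ brings the dataset within $\epsilon/2$ in $W_p$.

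*Part 2.* We turn a tuple in $\Omega^Q$ into $Q$ subsets of a ground set $V$.

- If $\kappa=1$, take $V=\Omega$ and replace each entry by a singleton.
- If $\kappa=2$, fix an integer $q\ge2Q^2/\delta$. Let $\Omega$ be the family of two-element subsets of $[h']$, and let $V=[h']\times[q]$. Replace each entry $\{i,i'\}$ by $\{(i,\xi),(i',\xi)\}$, using a fresh uniform tag $\xi\in[q]$.

Assign heights to the $Q$ sets as in Definition 8, and apply $\Psi$ to the resulting vector. Take $\Omega$ as large as the dimension allows and pad with zeros, so that $|\Omega|=\Theta(D)$. Let $\nu_0$ and $\nu_1$ be the laws obtained from $P_0$ and from $P_\chi$, with $\chi$ uniformly random.

Under $P_0$ the $Q$ sets are independent and identically distributed. Lemma 9 and (E1) bound the spread by $4/L\le\delta'$, so $\nu_0$ is $\epsilon$-degenerate.

For $\nu_1$, let the test $J_a$ consist of all sets that can arise from an element of colour $a$. Suppose the tuple has colour $a$ and, when $\kappa=2$, that its tags are distinct. Then the union of the $Q$ sets contains no member of $J_c$ for $c\ne a$, and $E_a$ holds by (5). The tags are distinct with probability at least $1-\delta/2$. By the law of large numbers, with probability $1-o(1)$ over $\chi$, every colour has $P_\chi$-probability at least $(1-\delta/2)/K$. For these $\chi$, Lemma 7 shows that $\nu_1$ is $\epsilon$-universal.

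Both laws arise by applying the same randomised map to each tuple. This cannot increase total variation, so Lemma 12 completes the proof. ∎

**Remark 14.** The heuristic of Talbut et al. (2023) alternates between the support of the matrix, its real entries and the coupling. In setting (a), two of these three may be supplied in advance. Row $i$ reads the $i$th copy of $u$, and the entries $-\infty$ within that copy can be replaced by $-1$ without changing the image. The coupling pairs a sample of class $a$ with $y^a$. The gap is therefore already present when only the real entries are optimised.

### 4.2 Implications: Tree-Preserving Projections

Now let $m=\binom{N_0}2$ with $N_0\ge4$. Write $W_p^{\rm tree}(\mu,\nu)$ for the infimum of $W_p(\mu,M_*\nu)$ over the simple projections that map $\mathcal T_N$ into $\mathcal T_{N_0}$. This is the restricted search proposed in Section 4.2 of Talbut et al. (2023). We need one family of such maps, which is an immediate consequence of Speyer & Sturmfels (2004).

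**Lemma 15.** *Let $A_1,\dots,A_{N_0}\subseteq[N]$ be disjoint and non-empty. The simple projection $(Mx)_{ii'}=\max\{x_{jj'}:j\in A_i,\ j'\in A_{i'}\}$ maps $\mathcal T_N$ into $\mathcal T_{N_0}$.*

*Proof.* By Speyer & Sturmfels (2004), the rational points of $\mathcal T_N$ are exactly those of the form $x_{jj'}=-\operatorname{val}\det(v_j,v_{j'})$, where the $v_j$ are pairwise independent vectors in the plane over the complex Puiseux series. Put $v'_i=\sum_{j\in A_i}c_jv_j$ with generic $c_j\in\mathbb C$. Then
$$\det(v_i',v_{i'}')=\sum_{j\in A_i,\ j'\in A_{i'}}c_jc_{j'}\det(v_j,v_{j'}).$$
The monomials $c_jc_{j'}$ are distinct, so the leading terms do not cancel. Thus $-\operatorname{val}\det(v'_i,v'_{i'})=(Mx)_{ii'}$, and $Mx\in\mathcal T_{N_0}$. The general case follows because rational points are dense in $\mathcal T_N$ and $\mathcal T_{N_0}$ is closed. ∎

**Theorem 16.** *Let $\mu$ be a fixed dataset of rational tree metrics on $N_0$ leaves, with $r_p(\mu)>0$. There is a radius $\rho_\mu$ such that, for every $0<\epsilon<r_p(\mu)/2$, it is NP-hard to distinguish the following cases for a dataset $\nu$ in $\mathcal T_N\cap B_n(\rho_\mu)$:*

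1. *$W_p^{\rm tree}(\mu,\nu)\le\epsilon$;*
2. *$\nu$ is $\epsilon$-degenerate, so that $W_p^{\rm tree}(\mu,\nu)\ge r_p(\mu)-\epsilon$.*

*Proof.* Let $y^1,\dots,y^K$ be the trees of $\mu$. Join disjoint copies of them by unit edges into one tree. Write $g=(a,i)$ for leaf $i$ of the $a$th copy, and $b(g,g')$ for distance in the joined tree. Fix a positive integer $\lambda$ at least its diameter.

Apply Proposition 11 with $\kappa=1$. Form the switched family with blocks $g=(a,i)$, where $(a,i)$ has class $a$. For $v\in V$ put $z_{g,v}=\lambda(1+U_{g,v})$.

Grow a new path from each point $g$. At distance $z_{g,v}/2$ along it, attach a new leaf $(g,v)$ by an edge of length $z_{g,v}/2$. The new leaves span a tree with distances
$$X_{(g,v),(g',v')}=\begin{cases}\max\{z_{g,v},z_{g,v'}\}&\text{if }g=g',\\ b(g,g')+z_{g,v}+z_{g',v'}&\text{if }g\ne g'.\end{cases}$$
These lie in $[\lambda,5\lambda]$, so we take $\rho_\mu=4\lambda$.

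Each coordinate of $X/\lambda$ has degree at most one in each block separately. In the unsatisfiable case, Lemma 10 therefore gives $\operatorname{sp}(X)\le\lambda KN_0(2/L+Q\eta)$.

In the satisfiable case, view the test $J$ as a subset of $V$. Apply Lemma 15 with $A_i=\{((a,i),v):a\in[K],\ v\in J\}$. With probability at least $1-KN_0\eta$, the value $\max_{v\in J}z_{g,v}$ is $2\lambda$ for every block of class $A$ and $\lambda$ for every other block. On this event, the blocks $(A,i)$ and $(A,i')$ contribute $y^A_{ii'}+4\lambda$ to $(MX)_{ii'}$. Every other pair of blocks contributes at most $4\lambda$. Hence $MX=y^A$ in the torus, and the law of $MX$ is within total variation $KN_0\eta$ of $\mu$.

Choose $L$ large and then $\eta$ small. Apply Lemma 6 and (3), and round the weights as in Theorem 13. ∎

## 5 Computation and Estimation

We prove three upper bounds and then combine them with Theorem 13. Throughout, points of $\mathcal X$ are represented in $[0,\rho]^n$ with minimum coordinate $0$.

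### 5.1 Upper Bounds

The first bound shows that, in high dimension, no measure is much further from $\mu$ than a degenerate one.

**Proposition 17.** *For every $\mu\in P(B_m(1))$ and $\nu\in P(B_n(\rho))$ with $n>m$,*
$$W_p^{m,n}(\mu,\nu)\le r_p(\mu)+\rho\,\big(m/\lfloor\log_mn\rfloor\big)^{1/p}.$$

*Proof.* Let $X\sim\nu$, and let $g(k)\in[0,\rho]$ be the expected maximum of $k$ distinct, uniformly chosen coordinates of $X$. Put $t=\lfloor\log_mn\rfloor$. By telescoping, some $k\in\{1,m,\dots,m^{t-1}\}$ has $g(mk)-g(k)\le\rho/t$.

Choose disjoint $k$-element sets $J_1,\dots,J_m\subseteq[n]$ uniformly at random, and put $(Mx)_i=\max_{j\in J_i}x_j$. Then
$$\mathbb E\|MX\|\le\sum_i\mathbb E\Big[\max_{i'}(MX)_{i'}-(MX)_i\Big]=m\,(g(mk)-g(k))\le m\rho/t.$$
Some fixed $M$ attains this bound. As $\|MX\|\le\rho$, it satisfies $W_p(\delta_0,M_*\nu)\le\rho(m/t)^{1/p}$. Adding $z_i$ to row $i$ translates $M_*\nu$ by $z$, and we optimise over $z$. ∎

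The next two bounds use (1) to save a factor of nearly $N$ on equidistant trees.

**Proposition 18.** *For every $\theta>0$ there is $C$ with the following property. If $\hat\nu$ is the empirical measure of $R\ge CD$ independent samples from $\nu\in P(\mathcal X)$, then*
$$\mathbb E\sup_{\mu\in P(B_m(1))}|W_p^{m,n}(\mu,\hat\nu)-W_p^{m,n}(\mu,\nu)|\le\theta.$$

*Proof.* We first show that the lower orthants $\{x\le z\}$, with $z\in(\mathbb R\cup\{+\infty\})^n$, have VC dimension at most $D$ on $\mathcal X$. Suppose they shatter $x^1,\dots,x^k$. For each $r$, some orthant omits only $x^r$. So there is a coordinate $e_r$ in which $x^r$ strictly exceeds all the other points. The $e_r$ are distinct, which gives $k\le n$ and settles (a) and (c).

In setting (b), suppose some of the edges $e_r$ form a cycle. Choose $e_r$ on that cycle with $x^r_{e_r}$ largest. By (1), another edge $e_{r'}$ on it has $x^r_{e_{r'}}\ge x^r_{e_r}\ge x^{r'}_{e_{r'}}$, contradicting the choice of $e_{r'}$. So the $e_r$ form a forest and $k\le N-1$.

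Let $\beta$ be the supremum of $|\hat\nu(O)-\nu(O)|$ over lower orthants $O$. The VC inequality gives $\mathbb E\beta\le C_0\sqrt{D/R}$, with $C_0$ absolute (Vershynin, 2018, Theorem 8.3.23).

For any tropical matrix $M$, the set $\{x:Mx\le y\}$ is itself a lower orthant. The distribution functions of $M_*\hat\nu$ and $M_*\nu$ on $\mathbb R^m$ therefore differ by at most $\beta$. Both measures lie in the cube $M0+[0,\rho]^m$, which is covered by $(k+1)^m$ disjoint half-open cubes of side $\rho/k$, for any $k\in\mathbb N$. By inclusion–exclusion, their masses on each small cube differ by at most $2^m\beta$. Matching mass within the small cubes gives
$$\sup_MW_p(M_*\hat\nu,M_*\nu)\le2\rho/k+2\rho\,\big((2k+2)^m\beta\big)^{1/p}.$$
Choose $k$ and then $C$ large, and apply (2) and Jensen's inequality. ∎

**Proposition 19.** *Fix $\mu\in P(B_m(1))$ and $\theta>0$. For a dataset $\nu$ in $\mathcal X$, the value $W_p^{m,n}(\mu,\nu)$ can be computed within $\theta$ in time $2^{O(D\log D)}$ times a polynomial in the input length.*

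*Proof.* Write a simple projection as $(Mx)_i=c_i+\max_{j\in J_i}(t_j+x_j)$, with $\max_{j\in J_i}t_j=0$. Terms with $t_j<-\rho$ can be deleted.

Since $\|Mx-c\|\le\rho$, the objective is at least $\|c\|-\rho-1$, and it is at most $\rho+1$ when $c=0$. We may therefore take $c\in[0,2\rho+2]^m$. Rounding $c$ and $t$ to a fixed fine grid changes the objective by at most $\theta/2$. This leaves $2^{O(n)}$ candidates, which suffices in (a) and (c).

In (b), suppose that $J_i$ contains a cycle. By (1), the edge of that cycle with least $t_e$ can be deleted without changing $M$ on $\mathcal U_N$. We may thus assume that each $J_i$ is a forest, which leaves $2^{O(N\log N)}$ candidates.

For each candidate, round the projected data to a fixed finite grid and replace $\mu$ by a fixed finite approximation. What remains is a transport problem with a bounded number of atoms, which we solve to the remaining accuracy. ∎

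### 5.2 Sharp Thresholds

**Theorem 20.** *Fix any of the settings (a), (b), (c), a measure $\mu\in P(B_m(1))$ with $r=r_p(\mu)>0$, and a tolerance $\theta>0$.*

1. *If $\theta>r/2$ and $D$ is large enough, the constant $r/2$ is within $\theta$ of $W_p^{m,n}(\mu,\nu)$ for every $\nu\in P(\mathcal X)$.*
2. *If $\theta<r/2$, then computing $W_p^{m,n}(\mu,\nu)$ within $\theta$ for datasets $\nu$ in $\mathcal X$ is NP-hard. Up to polynomial factors in the input length, it can be done in time $2^{O(D\log D)}$, and under ETH it cannot be done in time $2^{D/\log^CD}$ for some constant $C$.*
3. *If $\theta<r/2$, the least sample size at which some estimator of $W_p^{m,n}(\mu,\nu)$ has expected absolute error at most $\theta$ for all $\nu\in P(\mathcal X)$ is $\Theta(D)$. The plug-in estimator attains this order.*

*Moreover, approximating $W_p^{m,n}(\mu,\nu)$ for datasets $\nu$ in $\mathcal X$ within any constant factor is NP-hard.*

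*Proof.* Part 1 follows from Proposition 17. The upper bounds in parts 2 and 3 are Propositions 19 and 18.

For the lower bounds, choose $\epsilon>0$ with $r/2-2\epsilon>\theta$. The distance is at most $\epsilon$ when $\nu$ is $\epsilon$-universal. By (4), it is at least $r-\epsilon$ when $\nu$ is $\epsilon$-degenerate. An answer within $\theta$ separates these cases, so by Theorem 13(1) it decides satisfiability. That reduction has $D=O(s\log^{C'}s)$ for some $C'$. Running time $2^{D/\log^{C'+1}D}$ times a polynomial would then be $2^{o(s)}$, contradicting ETH. Taking $\epsilon$ arbitrarily small gives the claim about constant factors.

Now take an estimator based on $R\le cD$ samples, with $c$ from Theorem 13(2). Let $\psi$ be its value clipped to $[\epsilon,r-\epsilon]$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation under the two sample laws in that theorem, and note that $r\le1$.

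The risk at $\nu_0$ is at least $r-\epsilon-\mathbb E_0\psi$. Since $\nu_1$ is $\epsilon$-universal with probability at least $1-\epsilon$, the average risk at $\nu_1$ is at least $\mathbb E_1\psi-2\epsilon$. The total variation bound gives $|\mathbb E_0\psi-\mathbb E_1\psi|\le\epsilon$. The two risks therefore sum to at least $r-4\epsilon>2\theta$, so one of them exceeds $\theta$. ∎

## 6 Discussion

For a fixed target and bounded high-dimensional data, we have shown that the worst-case accuracy of polynomial-time algorithms is asymptotically that of a constant guess, unless $\mathrm P=\mathrm{NP}$. The same holds, unconditionally, for estimators that use $o(D)$ samples. The plug-in estimator of Talbut et al. (2023) thus has optimal dependence on the dimension. Under ETH, exhaustive search is optimal up to polylogarithmic factors in the exponent.

This separates the tropical distance from its Euclidean model. Let $X$ lie in the Euclidean unit ball, and let $\Pi$ project onto the top $k$ eigenvectors of $\mathbb EXX^\top$. Every $m\times n$ matrix $A$ with orthonormal rows satisfies $\mathbb E|AX-A\Pi X|^2\le m/k$. For fixed $m$, $p$, target and additive accuracy, the distance of Cai & Lim (2022) therefore reduces to a search in bounded dimension. In the tropical setting, Theorem 13 rules out any efficient reduction of this kind unless $\mathrm P=\mathrm{NP}$.

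Our results are asymptotic and worst-case, and the constants are large. They say nothing about the accuracy of the experiments of Talbut et al. (2023), which use at most fifteen coordinates, or about particular models such as the coalescent. They also leave three questions open. We do not determine the thresholds when $m$ is comparable to $n$, or when $p=\infty$. Nor do we know whether the full gap survives when the distance in the satisfiable case is required to be exactly zero.
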